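\documentclass{amsart}
\usepackage{amsfonts,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\ran}{ran}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\Real}{\mathbb{R}}
\newcommand{\Comp}{\mathbb{C}}
\newcommand{\eps}{\varepsilon}
\newcommand{\dd}{\mathbf{d}}
\newcommand{\ip}[1]{\langle #1\rangle}

\begin{document}

\title[Distance to real spectrum]
{On the distance of $H$-selfadjoint random matrices to real spectrum and the number of negative squares}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Multiplying one row of a large real Wigner matrix with finite moments by $d<0$ creates a pair of nonreal eigenvalues. The least operator norm of a symmetric perturbation of the Wigner matrix which removes this pair is shown to converge in probability to $\min\{1-r,2r\}$, where $r=(1-d)^{-1/2}$. If $\kappa-1$ further rows are multiplied by fixed numbers from $[d,0)$, the distance to real spectrum again has a nonrandom limit. The infimum of this limit over those numbers equals $(\pi+o(1))(1-r)/\log\kappa$ as $\kappa\to\infty$.
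\end{abstract}

\maketitle

\section*{Introduction}

We consider the random matrices
\begin{equation}\label{HN}
H_N^{(\dd)}W_N,\qquad H_N^{(\dd)}=\diag(d_1,\dots,d_\kappa)\oplus I_{N-\kappa},
\end{equation}
where $W_N$ is a real Wigner matrix whose entries have all moments finite and $\dd=(d_1,\dots,d_\kappa)$ is a fixed tuple of negative numbers. Such a matrix is selfadjoint in an inner product with $\kappa$ negative squares. For $\kappa=1$ and $d_1=d$ it has, with probability tending to one, a pair of nonreal eigenvalues, which converge to
$$
\pm\frac{|d|}{\sqrt{1-d}}\,\ii .
$$
This is due to Wojtylak \cite{W}. Pagacz and Wojtylak \cite{PW} derived it from the convergence of the moments $e_1^*(H_N^{(d)}W_N)^ne_1$ to weighted Catalan numbers, and closed their paper with the problem of several entries $d_j$. They returned to that case in \cite{PW2}, using the isotropic local law. For ensembles in other regimes see e.g. \cite{FR}, where $\kappa$ is proportional to $N$, and \cite{V}.

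The limits of moments do not change if $W_N$ is perturbed by a matrix of vanishing norm. This suggests that the nonreal eigenvalues should exist in a whole neighbourhood of $W_N$, regardless of any independence. Our aim is to find out exactly how far the result of \cite{PW} extends in this direction. We put
$$
\dist(H,W)=\min\{\|E\| : E\text{ real symmetric},\ H(W+E)\text{ has real spectrum}\},
$$
where $\|\cdot\|$ is the operator norm. The perturbation may depend on $W$. Proposition \ref{limit} says that $\dist(H_N^{(\dd)},W_N)$ converges in probability to a number $\delta(\dd)$ which does not depend on the distribution of the entries.

For one negative square Theorem \ref{one} gives
$$
\delta(d)=\begin{cases} 1-\dfrac1{\sqrt{1-d}} &:\ -8\le d<0,\\[3mm] \dfrac2{\sqrt{1-d}} &:\ d\le-8.\end{cases}
$$
Thus the nonreal pair is most robust at $d=-8$, where the distance is $1/3$. The same value is obtained for $d_1=\dots=d_\kappa=d$, whatever $\kappa$ is.

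One might expect that further negative squares, each bringing its own nonreal pair, can only make a real spectrum harder to reach. This is false. Let $\delta_\kappa(d)$ be the infimum of $\delta(\dd)$ over all tuples of length $\kappa$ with least entry $d$. Theorem \ref{many} says that for every fixed $d<0$
$$
\delta_\kappa(d)=\Big(1-\frac1{\sqrt{1-d}}\Big)\frac{\pi+o(1)}{\log\kappa}\qquad(\kappa\to\infty).
$$
This consists of a lower bound for all such tuples and of an example which attains it, including the constant. In consequence, once the number of negative squares is allowed to grow, however slowly, a perturbation of vanishing norm may remove all nonreal eigenvalues while keeping all the limits of moments found in \cite{PW}, see Proposition \ref{moments}.

To our knowledge the distance has not been studied for the matrices \eqref{HN}, even for $\kappa=1$. Related problems for a given nonrandom matrix are treated e.g. in \cite{ABKMM,BKMS,NP}. The closest earlier results concern unstructured matrices. Herrero \cite{H} showed that a normal operator with connected spectrum containing zero is a limit of nilpotent operators. Kahan \cite{K} found that the imaginary part of an $n\times n$ matrix with real spectrum can exceed its real part by a factor of order $\log n$ and no more, and Sch\"onhage \cite{S} found the best factor. Both the inequality and a variant of Kahan's example are used below. What has to be shown here is that the dimension is replaced by the number of negative squares, although the nonreal eigenvalues may come arbitrarily close to the bulk $[-2,2]$, and that the example can be realized by a symmetric perturbation of $W_N$ with no loss in the constant.

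In Section \ref{S1} the problem is reduced to one on the free Jacobi matrix. Section \ref{S2} solves it for equal entries. Section \ref{S3} collects the facts on matrices with imaginary spectrum, which are applied in Section \ref{S4} to many negative squares. The last section returns to the method of moments. The main results are Theorems \ref{one} and \ref{many}.

\section{The numbers $\delta(\dd)$ and their relation to Wigner matrices}\label{S1}

Throughout, $W_N=N^{-1/2}[x_{ij}]_{i,j=1}^N$ is real symmetric and the entries with $i\le j$ are independent and centered. The off-diagonal entries have a common law of variance one and the diagonal entries have a common law. Both laws are independent of $N$ and have all moments finite. With $\sigma$ denoting the semicircle law and $e_j$ the canonical basis, we have for fixed $i,j,n$
\begin{equation}\label{WW}
\|W_N\|\to2,\qquad e_i^*W_N^ne_j\to\delta_{ij}\int t^n\,d\sigma(t)
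\end{equation}
in probability. The first statement is the theorem of Bai and Yin \cite{BY}. The second one for $i=j$ is \cite[Theorem 5]{PW} with $d=1$, where the convergence is in $L^2$. For $i\ne j$ exchangeability gives $\mathbb E|e_i^*W_N^ne_j|^2\le (N-1)^{-1}\mathbb E\,e_i^*W_N^{2n}e_i\to0$. No other property of $W_N$ will be needed.

With a number $d<0$ we associate
\begin{equation}\label{par}
r=\frac1{\sqrt{1-d}},\qquad y=\frac1r-r,\qquad \theta=1-r^2=ry,\qquad\text{so that}\quad \frac1d=1-\frac1\theta=-\frac ry .
\end{equation}
The numbers associated with $d_j$ are $r_j,y_j,\theta_j$. The inverse of $H_N^{(\dd)}$ is
\begin{equation}\label{G}
G=I-\sum_{j=1}^\kappa\theta_j^{-1}e_je_j^* .
\end{equation}
A vector $v$ is called \emph{negative}, \emph{neutral} or \emph{nonpositive} according to the sign of $\ip{Gv,v}$. The orthogonal projection onto the span of $e_1,\dots,e_\kappa$ is denoted by $P$.

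A pair $(V,T)$ is \emph{admissible} if $V$ is an isometry of $\Real^\kappa$ into the underlying real space, $T$ is a real $\kappa\times\kappa$ matrix with real spectrum, $V^*GV\le0$ and $V^*GVT$ is symmetric. Its \emph{defect} with respect to a symmetric operator $W$ is $\|WV-GVT\|$.

\begin{lemma}\label{pairs}
For a real symmetric $N\times N$ matrix $W$ and $H=H_N^{(\dd)}$ the number $\dist(H,W)$ is the least defect of an admissible pair.
\end{lemma}

\begin{proof}
Let $H(W+E)$ have real spectrum. By Pontryagin's theorem, see \cite{GLR}, it has a real nonpositive invariant subspace of dimension $\kappa$. In the present case this is a short induction. Take a real eigenvector $v$ and its $G$-orthogonal complement $v^{[\perp]}$. If $v$ is not neutral, pass to $v^{[\perp]}$, and add $v$ to the subspace found there if $v$ is negative. If $v$ is neutral, pass to $v^{[\perp]}/\Real v$, which has $\kappa-1$ negative squares, and take the preimage. An orthonormal basis $V$ of the subspace satisfies $(W+E)V=GVT$ for some $T$. The pair $(V,T)$ is admissible and has defect at most $\|E\|$.

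Conversely, let $(V,T)$ be admissible and $F=GVT-WV$. Then $V^*F$ is symmetric. By Krein's extension theorem, see \cite{DKW}, there is a Hermitian $E$ with $EV=F$ and $\|E\|=\|F\|$. Taking the entrywise real part we may assume that $E$ is real. Suppose that $(W+E)w=zGw$ with $z\notin\Real$ and $w\neq0$. Then $w$ is neutral and $w^*GVT=\bar z\,w^*GV$, hence $w^*GV=0$. Moreover, $w$ is not in the complex span of the columns of $V$, because $z$ is not an eigenvalue of $T$. We get a nonpositive subspace of dimension $\kappa+1$, which is impossible.
\end{proof}

Let $f_0,f_1,\dots$ be the canonical basis of $\ell^2$, let $Sf_k=f_{k+1}$ be the shift and let $J=S+S^*$. The spectral measure of $J$ at the cyclic vector $f_0$ is $\sigma$. By a \emph{model} we mean an operator
$$
W=J\oplus\dots\oplus J\oplus W'\quad\text{on}\quad(\ell^2)^\kappa\oplus\mathcal H',
$$
where $W'$ is symmetric on a real Hilbert space $\mathcal H'$, possibly trivial, and $\|W'\|\le2$. In a model $e_j$ stands for the vector $f_0$ of the $j$-th copy of $\ell^2$, and $G$ is given by \eqref{G}. We define $\delta(\dd)$ as the infimum of the defects of all admissible pairs in all models. It does not depend on the order of the entries, and taking direct sums gives
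\begin{equation}\label{sum}
\delta(\dd,\dd')\le\max\{\delta(\dd),\delta(\dd')\}.
\end{equation}

\begin{proposition}\label{limit}
For every fixed tuple $\dd$ of negative numbers, $\dist(H_N^{(\dd)},W_N)$ converges in probability to $\delta(\dd)$ as $N\to\infty$.
\end{proposition}

\begin{proof}
Passing to almost surely convergent subsequences, we may treat $W_N$ as a nonrandom sequence satisfying \eqref{WW}. For an operator $V$ on $\Real^\kappa$ put $\hat V=[e_1,\dots,e_\kappa,V]$ and call the matrices $\hat V^*W^n\hat V$, $n=0,1,2$, the \emph{data} of $V$. By \eqref{G}, the number $\|WV-GVT\|$ and the matrices $V^*V$, $V^*GV$ are continuous functions of $T$ and of the data.

\textit{Step 1. The lower limit.} Let $(V_N,T_N)$ be optimal pairs from Lemma \ref{pairs}. Their defects are at most $\|W_N\|$, so the $T_N$ are bounded. Choose a subsequence along which the defects tend to their lower limit, $T_N\to T$, and $\hat V_N^*W_N^n\hat V_N$ converges for every $n$. These limits define a semi-inner product on $\Real[t]^{2\kappa}$, in which multiplication by $t$ is symmetric and has norm at most $2$. In the associated Hilbert space the first $\kappa$ coordinate vectors generate, by \eqref{WW}, orthogonal copies of $(J,f_0)$. So we have a model. The other $\kappa$ coordinate vectors form an operator $V$ whose data are the limits of the data of $V_N$. Hence $(V,T)$ is admissible and $\delta(\dd)\le\liminf\dist(H_N^{(\dd)},W_N)$.

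\textit{Step 2. The upper limit.} Let $(V,T)$ be admissible in a model. The following changes alter the data arbitrarily little. Replace $W'$ by an operator with finite spectrum in $[-2,2]$, and truncate the $\ell^2$-components of the columns of $V$. The $\mathcal H'$-components now lie in the span of finitely many orthonormal eigenvectors of $W'$. Replace these by finitely supported approximate unit eigenvectors of the first copy of $J$, with supports far from each other, from $0$ and from the supports used before.

Each column has now the form $\sum_jp_j(W)e_j$ with polynomials $p_j$. If we replace it by $\sum_jp_j(W_N)e_j$, the data converge by \eqref{WW}. A diagonal argument gives $N\times\kappa$ matrices $V_N$ whose data tend to the data of the original $V$.

Write $(I-P)V_N=O_N|(I-P)V_N|$, where $O_N$ is an isometry into $\ker P$ and $|X|=(X^*X)^{1/2}$. Put $V_N'=PV+O_N|(I-P)V|$. Then $\|V_N'-V_N\|\to0$, $V_N'^*V_N'=I$ and $V_N'^*GV_N'=V^*GV$. So $(V_N',T)$ is admissible and its defect tends to that of $(V,T)$.
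\end{proof}

\section{One negative square}\label{S2}

The proof for one negative square covers any number of equal entries.

\begin{theorem}\label{one}
Let $d<0$ and $r=(1-d)^{-1/2}$. For every fixed $\kappa\ge1$ and $\dd=(d,\dots,d)$
$$
\dist(H_N^{(\dd)},W_N)\to\delta(\dd)=\min\{1-r,\,2r\}\quad(N\to\infty)
$$
in probability.
\end{theorem}

\begin{proof}
Put $\rho=\min\{1-r,2r\}$. Here $G=I-\theta^{-1}P$, so a unit vector $v$ is neutral if and only if $\|Pv\|^2=\theta$.

\textit{Step 1. Two examples.} Let $\kappa=1$. The vectors
$$
v=\sqrt\theta\,(1,0,-r,0,r^2,0,\dots),\qquad v'=\sqrt\theta\,(1,r,r^2,\dots)
$$
are neutral unit vectors. One has $\|Jv\|=1-r$ and, by \eqref{par}, $Jv'-yGv'=2rv'$. The admissible pairs $(v,0)$ and $(v',y)$ show that $\delta(d)\le\rho$. By \eqref{sum}, $\delta(\dd)\le\rho$ for all $\kappa$.

\textit{Step 2. In every model $\|(W-xG)v\|\ge\rho\|v\|$ for real $x$ and neutral $v$.} Replacing $W'$ by $W'\oplus W'$ only enlarges the model, and $W'\oplus W'=O+O^*$ with the orthogonal operator
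$$
O=\frac12\begin{bmatrix}W'&-\sqrt{4-W'^2}\\ \sqrt{4-W'^2}&W'\end{bmatrix}.
$$
So we may assume that $W=\tilde S+\tilde S^*$, where $\tilde S$ is a real isometry with $\tilde S\tilde S^*=I-P$.

Let $\|v\|=1$ and write $v=Pv+ru$, so that $\|u\|=1$. Put $\alpha=\ip{\tilde Sv,u}$. Since $P\tilde S=0$, we have $\ip{\tilde Sv,v}=\ip{\tilde S^*v,v}=r\alpha$. Let $\Pi$ be the projection onto the orthogonal complement of the plane spanned by $Pv$ and $u$. This plane contains $v$ and $Gv$. As $\|\tilde Sv\|=1$ and $\|\tilde S^*v\|=r$, we get
$$
\|\Pi\tilde Sv\|^2=1-\alpha^2,\qquad \|\Pi\tilde S^*v\|^2\le r^2-r^2\alpha^2 .
$$
Therefore $f=(W-xG)v$ satisfies
$$
\|f\|^2\ge\ip{f,v}^2+\|\Pi f\|^2\ge(2r)^2\alpha^2+(1-r)^2(1-\alpha^2)\ge\rho^2 .
$$

\textit{Step 3. The same inequality holds for negative $v$.} Suppose that the cone $\mathcal C=\{v:\|(W-xG)v\|<\rho\|v\|\}$ contains a negative vector $v$. Let $\mathcal E$ be the spectral subspace of $W-xG$ for $(-\rho,\rho)$. The cone contains $\mathcal E\setminus\{0\}$ and the segment joining $v$ with its orthogonal projection onto $\mathcal E$. By Step 2 it contains no neutral vector. Hence that projection is negative, and then so is every nonzero vector of $\mathcal E$. In particular $1\le\dim\mathcal E\le\kappa$, and $W-xG$ has a negative eigenvector with an eigenvalue $\lambda\in(-\rho,\rho)$.

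Some $\ell^2$-component $(w_k)$ of this eigenvector has $w_0\ne0$. The equations $w_{k-1}+w_{k+1}=(x+\lambda)w_k$, $k\ge1$, force $w_k=w_0m^k$ with real $m\neq0$ and $m+1/m=x+\lambda$. The equation for $k=0$ reads $m+xr^2/\theta=\lambda$. Eliminating $x$ we obtain $\lambda=m+r^2/m$. Thus $|\lambda|\ge2r\ge\rho$, a contradiction.

Finally, let $(V,T)$ be admissible and let $T\xi=x\xi$ with a real unit vector $\xi$. Then $V\xi$ is nonpositive, and the defect is at least $\|(W-xG)V\xi\|\ge\rho$. Proposition \ref{limit} completes the proof.
\end{proof}

\section{Matrices with imaginary spectrum}\label{S3}

We write $\re Z=(Z+Z^*)/2$, $\im Z=(Z-Z^*)/(2\ii)$ and $[X,Y]=XY-YX$. Part (i) below is the inequality of Kahan and Sch\"onhage \cite{K,S}, see also \cite{M}. Part (ii) is a variant of Kahan's example, supplemented with a commutator bound. We include the short proofs.

\begin{lemma}\label{kahan}
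\begin{itemize}
\item[(i)] If $Z\in\Comp^{n\times n}$ has spectrum in $\ii\Real$, then
$$
\|\re Z\|\le\gamma_n\|\im Z\|,\qquad\gamma_n=\tfrac2\pi(\log n+2).
$$
\item[(ii)] Let $n\ge3$ and $\eps=\pi/(2\log n-2)$. There are Hermitian $U,B\in\Comp^{n\times n}$ such that $U+\ii B$ is nilpotent, $U$ is diagonal and
$$
\|U\|=1,\qquad\|B\|\le\eps,\qquad\|[U,B]\|\le2\eps^2 .
$$
\end{itemize}
\end{lemma}

\begin{proof}
(i) We may assume that $Z$ is upper triangular. Then $(\re Z)_{ab}=\ii\operatorname{sgn}(b-a)(\im Z)_{ab}$. For $t_l=(2l-1)\pi/n$ one has $\sum_{k=1}^{n-1}e^{-\ii kt_l}=-\ii\cot(t_l/2)$, and Fourier inversion gives
$$
\ii\operatorname{sgn}k=\frac1n\sum_{l=1}^n\cot(t_l/2)\,e^{\ii kt_l},\qquad|k|<n.
$$
So $\re Z$ is a combination of unitary conjugates of $\im Z$. The sum of the moduli of the coefficients is at most $\frac4\pi\sum_{l\le n/2}(2l-1)^{-1}\le\gamma_n$.

(ii) The function $k(z)=\log\frac{1+z}{1-z}=\sum_{m\text{ odd}}2z^m/m$ satisfies $|\im k|<\pi/2$ in the unit disc. For $0<s<1$ the Laurent operator $\mathcal K$ on $\ell^2(\mathbb Z)$ with symbol $k(sz)$ is normal and $\|\mathcal K-\mathcal K^*\|\le\pi$. Singling out $n$ consecutive coordinates we write
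$$
\mathcal K=\begin{bmatrix}\ast&0&0\\ X_1&K&0\\ \ast&X_2&\ast\end{bmatrix}.
$$
As $X_1$ and $X_2$ are also blocks of $\mathcal K-\mathcal K^*$, their norms are at most $\pi$. Normality gives $2\ii[\re K,\im K]=[K^*,K]=X_1X_1^*-X_2^*X_2$. Letting $s\to1$ we obtain a nilpotent $K$ with $\|\im K\|\le\pi/2$ and $\|[\re K,\im K]\|\le\pi^2/2$. Testing on a constant vector,
$$
\|\re K\|\ge\sum_{m<n,\ m\text{ odd}}\frac2m\Big(1-\frac mn\Big)\ge\log n-1 .
$$
It remains to divide $K$ by $\|\re K\|$ and to diagonalize the real part.
\end{proof}

We will also use two rules whose error terms do not depend on the sizes of the matrices. Let $Y,Y'$ be Hermitian, with norms bounded by a fixed constant. For a fixed polynomial $p$ and $\|X\|\le1$, expanding the powers gives
\begin{equation}\label{R1}
p(Y+X)=p(Y)+p'(Y)X+O\big(\|X\|^2+\|[Y,X]\|\big).
\end{equation}
For a fixed continuous function $f$,
\begin{equation}\label{R2}
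X=O(a),\quad YX-XY'=o(a)\quad\Longrightarrow\quad f(Y)X-Xf(Y')=o(a).
\end{equation}
This is clear for polynomials and follows in general from the Weierstrass theorem.

\section{Many negative squares}\label{S4}

We are ready for the second main result. Recall from Proposition \ref{limit} that $\delta(\dd)$ is the limit of $\dist(H_N^{(\dd)},W_N)$ for fixed $\dd$.

\begin{theorem}\label{many}
Fix $d<0$ and let
$$
\delta_\kappa(d)=\inf\{\delta(d,d_2,\dots,d_\kappa):\ d\le d_j<0\text{ for }j=2,\dots,\kappa\}.
$$
Then $\delta_\kappa(d)>0$ for every $\kappa$, and
$$
\lim_{\kappa\to\infty}\delta_\kappa(d)\log\kappa=\pi\Big(1-\frac1{\sqrt{1-d}}\Big).
$$
\end{theorem}

From now on $y_*=|d|/\sqrt{1-d}$, while $y\in(0,y_*]$ is a variable and $r,\theta$ are the functions of $y$ given by \eqref{par}, with $r(0)=1$. All spaces are complexified. The unitary operator $\Gamma=\diag((-\ii)^k)_{k\ge0}$ fixes $f_0$ and satisfies
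\begin{equation}\label{gauge}
\Gamma^*J\Gamma=\ii A,\qquad A=S-S^* .
\end{equation}
We put
$$
G_y=I-\theta^{-1}f_0f_0^*,\qquad\phi_y^\pm=\sqrt\theta\,\big((\pm r)^k\big)_{k\ge0},\qquad\omega(y)=\frac{2r^2}{1+r^2}.
$$
The $\phi_y^\pm$ are unit vectors, neutral for $G_y$, and a direct calculation gives
\begin{equation}\label{phi}
A\phi_y^\pm=\pm yG_y\phi_y^\pm,\qquad\ip{\phi_y^+,\phi_y^-}=1-\omega(y),\qquad\ip{G_y\phi_y^+,\phi_y^-}=-\omega(y).
\end{equation}
Thus $1/\omega(y)$ is the condition number of the eigenvalue $\ii y$ of the pencil $J-zG_y$. The function $\omega$ is positive and decreasing on $[0,y_*]$, with $\omega(0)=1$. We extend it to an even function. Since $\omega=-2\,dr/dy$,
\begin{equation}\label{L}
L:=\int_0^{y_*}\omega(y)\,dy=2\Big(1-\frac1{\sqrt{1-d}}\Big).
\end{equation}
So the claim is that $\delta_\kappa(d)\log\kappa\to\pi L/2$.

\begin{proof}[Proof of the lower bound]
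Fix a small $\eta>0$. Let $d=d_1\le d_j<0$ and suppose that some model has an admissible pair of defect at most $\eps$, where $\eps>0$. In this proof $O(\cdot)$ and $o(\cdot)$ refer to $\eps\to0$. They depend on $d$ and $\eta$ only, and not on $\kappa$, the $d_j$ or the model.

By \eqref{gauge} we may replace $W$ by $\ii\mathbf A$, where $\mathbf A=A\oplus\dots\oplus A\oplus(-\ii W')$ is skew-Hermitian. We then have a nonpositive subspace $\mathcal V$ of dimension $\kappa$ with the following property. For every basis $V:\Comp^\kappa\to\mathcal V$ there is a matrix $Z$, similar to $-\ii T$ and so with spectrum in $\ii\Real$, such that
\begin{equation}\label{Delta}
\Delta:=\mathbf AV-GVZ\quad\text{satisfies}\quad\|\Delta x\|\le\eps\|Vx\|,\quad x\in\Comp^\kappa.
\end{equation}

\textit{Step 1. Coordinates on $\mathcal V$.} Let $\Phi$ be the operator on $\Comp^{2\kappa}$ with columns $\phi_{y_1}^+,\dots,\phi_{y_\kappa}^+,\phi_{y_1}^-,\dots,\phi_{y_\kappa}^-$, where $\phi^\pm_{y_j}$ lies in the $j$-th copy of $\ell^2$. Put
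$$
Y=\diag(y_1,\dots,y_\kappa,-y_1,\dots,-y_\kappa),\qquad\Omega=\omega(Y),\qquad\Sigma=\begin{bmatrix}0&I_\kappa\\ I_\kappa&0\end{bmatrix}.
$$
Then $\Sigma$ commutes with $\Omega$ and anticommutes with $Y$, we have $\omega(y_*)\le\Omega\le1$, and by \eqref{phi}
\begin{equation}\label{Phi}
\mathbf A\Phi=G\Phi Y,\qquad\Phi^*\Phi=I+\Sigma(I-\Omega),\qquad\Phi^*G\Phi=-\Sigma\Omega .
\end{equation}
For $v\in\mathcal V$ let $a=-\Omega^{-1}\Sigma\Phi^*Gv$ and $w=v-\Phi a$, so that $\Phi^*Gw=0$. Denote the $j$-th component of $w$ by $(w_0,w')$, where $w'=(w_1,w_2,\dots)$. It is $G$-orthogonal to $\phi_{y_j}^++\phi_{y_j}^-$, which means that $w_0/|d_j|=\sum_{k\ge1}r_j^{2k}w_{2k}$. By the Cauchy--Schwarz inequality
$$
\frac{|w_0|^2}{|d_j|}\le\frac{r_j^2}{1+r_j^2}\|w'\|^2\le\frac12\|w'\|^2 .
$$
Summing over the components we get $\|w\|^2\le(2-d)\ip{Gw,w}$. Since $v$ is nonpositive,
\begin{equation}\label{pos}
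0\le\ip{Gw,w}\le\ip{\Sigma\Omega a,a}.
\end{equation}
Now $\|v\|^2\le(1+\eta)\|\Phi a\|^2+(1+\eta^{-1})\|w\|^2$ yields
\begin{equation}\label{norm}
\|v\|^2\le(1+\eta)\|a\|^2+\ip{\Sigma Da,a},
\end{equation}
with the diagonal matrix $D=(1+\eta)(I-\Omega)+(1+\eta^{-1})(2-d)\Omega=O(1)$. In particular $v\mapsto a$ is injective on $\mathcal V$. We choose the basis $V$ so that
$$
Q=-\Omega^{-1}\Sigma\Phi^*GV
$$
is an isometry. Then $V=O(1)$ and $\Delta=O(\eps)$.

\textit{Step 2. $Z$ is close to a Hermitian matrix of norm close to $y_*$.} By \eqref{Phi}, $\Phi^*\mathbf A=-Y\Phi^*G$. Hence \eqref{Delta} gives $YQ-QZ=-\Omega^{-1}\Sigma\Phi^*\Delta$. With $\tilde Y=Q^*YQ$ we obtain
\begin{equation}\label{Z}
Z=\tilde Y+F,\qquad F=Q^*\Omega^{-1}\Sigma\Phi^*\Delta=O(\eps),\qquad YQ-Q\tilde Y=O(\eps).
\end{equation}
Clearly $\|\tilde Y\|\le y_*$. Let $\Pi=(I+\Sigma)/2$. By \eqref{pos}, $2\|\Pi Qx\|^2\ge\omega(y_*)\|x\|^2$ for all $x$. So $\Pi Q$ maps $\Comp^\kappa$ onto $\ran\Pi$, which contains an eigenvector of $Y^2$ with the eigenvalue $y_1^2=y_*^2$. Let $x$ be a unit vector mapped to such an eigenvector. As $Y^2$ commutes with $\Pi$, \eqref{Z} gives $\Pi Q(\tilde Y^2-y_*^2)x=O(\eps)$. Thus $(\tilde Y^2-y_*^2)x=O(\eps)$ and
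\begin{equation}\label{top}
\|\tilde Y\|=y_*-O(\eps).
\end{equation}

\textit{Step 3. Averaging.} We use the averaging transformation of classical perturbation theory. Put $\tau=\eps^{-1/4}$, $F_s=e^{\ii s\tilde Y}Fe^{-\ii s\tilde Y}$ and
$$
\bar F=\frac1\tau\int_0^\tau F_s\,ds,\qquad K=\ii\int_0^\tau\Big(1-\frac s\tau\Big)F_s\,ds .
$$
From $\frac d{ds}F_s=\ii[\tilde Y,F_s]$ we get $[\tilde Y,\bar F]=O(\eps/\tau)$ and $[\tilde Y,K]=\bar F-F$. Since $K=O(\tau\eps)$,
\begin{equation}\label{Zprime}
Z':=e^{-K}Ze^K=\tilde Y+\bar F+O(\tau^2\eps^2)=\tilde Y+\bar F+o(\eps).
\end{equation}

Fix an even continuous $\chi:\Real\to[0,1]$ which vanishes near $0$ and satisfies $\int_0^{y_*}\chi^2\omega\ge L-\eta$. We claim that
\begin{equation}\label{key}
\|(\chi^2\omega)(\tilde Y)\,\bar F\|\le(1+\eta+o(1))\,\eps .
\end{equation}
Let $x,x'$ be unit vectors, put $x_s=e^{-\ii s\tilde Y}\chi(\tilde Y)x$ and define $x_s'$ in the same way. By \eqref{R2} we have $[\chi(\tilde Y),\bar F]=o(\eps)$ and $\Omega^{-1}Q\,\omega(\tilde Y)=Q+o(1)$. Therefore
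\begin{equation}\label{form}
\ip{(\chi^2\omega)(\tilde Y)\bar Fx,x'}=\frac1\tau\int_0^\tau\ip{\Delta x_s,\Phi\Sigma Qx_s'}\,ds+o(\eps).
\end{equation}
By \eqref{Z}, $Qe^{-\ii s\tilde Y}=e^{-\ii sY}Q+O(\tau\eps)$ for $0\le s\le\tau$. So $Qx_s=e^{-\ii sY}b+o(1)$, where $b=\chi(Y)Qx$. For any diagonal $D'=O(1)$ it follows that
$$
\frac1\tau\int_0^\tau\ip{\Sigma D'Qx_s,Qx_s}\,ds=\frac1\tau\int_0^\tau\ip{\Sigma D'e^{-2\ii sY}b,b}\,ds+o(1)=o(1),
$$
because $\chi$ vanishes near $0$. The same is true for $x'$. In view of \eqref{norm} and \eqref{Phi},
$$
\frac1\tau\int_0^\tau\|Vx_s\|^2ds\le1+\eta+o(1),\qquad\frac1\tau\int_0^\tau\|\Phi\Sigma Qx_s'\|^2ds\le1+o(1).
$$
Now \eqref{key} follows from \eqref{form}, \eqref{Delta} and the Cauchy--Schwarz inequality.

\textit{Step 4. A change of the spectral variable.} Let $\|F\|\le C\eps$ with $C=C(d,\eta)$. Fix an odd real polynomial $q$ with $|q'-\chi^2\omega|\le\eta/(C+y_*)$ on $[-y_*,y_*]$. Then $q(y_*)\ge L-2\eta$. By \eqref{R1}, \eqref{Zprime} and \eqref{key},
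$$
\|q(Z')-q(\tilde Y)\|\le(1+2\eta+o(1))\,\eps ,
$$
and $\|q(\tilde Y)\|\ge L-2\eta-O(\eps)$ by \eqref{top}. The matrix $q(\tilde Y)$ is Hermitian, while $q(Z')$ has spectrum in $\ii\Real$. By Lemma \ref{kahan}(i) there is $\eps_0=\eps_0(d,\eta)>0$ such that $\eps\le\eps_0$ implies
$$
L-3\eta\le(1+\gamma_\kappa)(1+3\eta)\,\eps .
$$
Consequently, for every $\kappa$,
$$
\delta_\kappa(d)\ge\min\Big\{\eps_0,\ \frac{L-3\eta}{(1+3\eta)(1+\gamma_\kappa)}\Big\}.
$$
This proves that $\delta_\kappa(d)>0$ and $\liminf\delta_\kappa(d)\log\kappa\ge\pi L/2$.
\end{proof}

In the example, $T$ will be a polynomial in the nilpotent matrix of Lemma \ref{kahan}(ii), and $V$ will be built from the vectors $\phi_y^+$. The next lemma provides a first order correction of these vectors, which is needed to reach the sharp constant. Note that
$$
g(y):=\sqrt y\,G_y\phi_y^+=\sqrt y\,\phi_y^+-r^{-1/2}f_0
$$
extends to a continuous function from $[0,y_*]$ to $\ell^2$, with $g(0)=-f_0$.

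\begin{lemma}\label{corr}
For every $\eta'>0$ there are an integer $m$ and a continuous function $\psi$ from $[0,y_*]$ to the real span of $f_1,\dots,f_m$ such that
$$
\|(A-y)\psi(y)-g(y)\|<\sqrt y\,\omega(y)+\eta',\qquad0\le y\le y_* .
$$
\end{lemma}

\begin{proof}
Fix $y$. A vector $w\in\ell^2$ is orthogonal to all $(A-y)f_k$, $k\ge1$, if and only if $w_{k+1}-w_{k-1}=yw_k$ for $k\ge1$. For $y>0$ this says that $w$ is a multiple of $\phi_y^-$, and for $y=0$ that $w=0$. In both cases, by \eqref{phi}, the distance from $g(y)$ to the real span of the vectors $(A-y)f_k$, $k\geq1$, equals $\sqrt y\,\omega(y)$. So the inequality holds at $y$ for some finite real combination $\psi$ of $f_1,f_2,\dots$. By continuity the same $\psi$ serves in a neighbourhood of $y$. The condition is convex in $\psi$, so a finite partition of unity finishes the proof.
\end{proof}

\begin{proof}[Proof of the upper bound in Theorem \ref{many}]
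Fix $\eta>0$. For large $n$ let $U=\diag(u_1,\dots,u_n)$, $B$ and $\eps$ be as in Lemma \ref{kahan}(ii). Now $O(\cdot)$ and $o(\cdot)$ refer to $n\to\infty$, with $d$ and $\eta$ fixed.

\textit{Step 1. A nilpotent matrix.} There is an even real polynomial $p$ such that $p(0)=0$, $p(1)=y_*$, the polynomial $p'(u)/u$ is positive on $[-1,1]$, and
\begin{equation}\label{p}
\omega(p(u))\,|p'(u)|\le L+\eta,\qquad|u|\le1 .
\end{equation}
Indeed, for small $c>0$ the function $p_0$ defined by
$$
\int_0^{p_0(u)}\omega(y)\,dy=L\,\frac{\sqrt{u^2+c^2}-c}{\sqrt{1+c^2}-c}
$$
satisfies \eqref{p} with $\eta/2$, and $p_0(1)=y_*$ by \eqref{L}. The function $p_0'(u)/u$ is even, continuous and positive. We approximate it uniformly by an even polynomial, multiply by $u$, integrate and normalize.

The matrix $Z=p(U+\ii B)$ is nilpotent. With constants depending on $p$ only, we have $|p'|\le C_1\sqrt p$ on $[-1,1]$ and, by \eqref{R1},
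$$
Z=p(U)+\ii p'(U)B+Z_2,\qquad\|Z_2\|\le C_2\eps^2 .
$$

\textit{Step 2. The entries $d_j$.} Fix $M>C_2/\eta$ and put
$$
y_j=p(u_j)+M^2\eps^2\big(1-p(u_j)/y_*\big),\qquad Y=\diag(y_1,\dots,y_n).
$$
For large $n$ we have $\max\{p(u_j),M^2\eps^2\}\le y_j\le y_*$. Let $\dd=(d_1,\dots,d_n)$ correspond to the $y_j$ by \eqref{par}. Since $\|U\|=1$, the least entry of $\dd$ is exactly $d$. Define
$$
F=Y^{-1/2}\big(p(U)-Y+\ii p'(U)B\big).
$$
As $[Y,B]=O(\eps^2)$ and $\|Y^{-1/2}p'(U)\|\le C_1$, we have
\begin{equation}\label{F}
Z=Y+Y^{1/2}F+Z_2,\qquad\|F\|\le(M+C_1)\eps,\qquad[Y,F]=O(\eps^2).
\end{equation}

\textit{Step 3. An almost invariant subspace.} We work in $(\ell^2)^n$, with $\mathbf A=A\oplus\dots\oplus A$ and $G=G_{y_1}\oplus\dots\oplus G_{y_n}$. Take $\psi$ from Lemma \ref{corr} with $\eta'=\eta/(M+C_1)$. Let $\Phi$ and $\Psi$ be the operators on $\Comp^n$ whose $j$-th columns are $\phi_{y_j}^+$ and $\psi(y_j)$, placed in the $j$-th copy of $\ell^2$. Then
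$$
\mathbf A\Phi=G\Phi Y,\qquad\Phi^*G\Phi=0,\qquad P\Psi=0,\qquad G\Psi=\Psi,\qquad\Psi=O(1).
$$
For $V_1=\Phi+\Psi F$ formula \eqref{F} gives
$$
\mathbf AV_1-GV_1Z=\big(\mathbf A\Psi-\Psi Y-G\Phi Y^{1/2}\big)F-G\Phi Z_2+\Psi(YF-FZ).
$$
The last term is $O(\eps^2)$. Since $\|G_y\phi_y^+\|^2=r/y$, we have $\|G\Phi\|\le1/(M\eps)$, so the middle term has norm at most $\eta\eps$. The operator in the first bracket has the orthogonal columns $(A-y_j)\psi(y_j)-g(y_j)$. By Lemma \ref{corr}, the norm of the first term is at most
$$
\|\omega(Y)Y^{1/2}F\|+\eta'\|F\|\le(L+\eta)\eps+M^2\eps^2+\eta\eps ,
$$
where we used $\omega(y_j)\le\omega(p(u_j))$ and \eqref{p}. Altogether
\begin{equation}\label{defect}
\|\mathbf AV_1-GV_1Z\|\le(L+3\eta+o(1))\,\eps .
\end{equation}

\textit{Step 4. Making the subspace neutral.} We have $\Phi^*\Psi=\nu(Y)Y^{1/2}$, where $\nu(y)=\sqrt r\sum_{k=1}^mr^k\psi_k(y)$ is real and continuous on $[0,y_*]$. Hence
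$$
V_1^*GV_1=\Phi^*\Psi F+(\Phi^*\Psi F)^*+O(\eps^2)=\ii\,[\nu(Y)p'(U),B]+O(\eps^2)=o(\eps).
$$
The last equality follows from \eqref{R2}, because $\nu(Y)=\nu(p(U))+o(1)$.

Write $V_1=P\Phi+X$ with $PX=0$, and let $R=\diag(r_1,\dots,r_n)$. Then $(P\Phi)^*G(P\Phi)=-R^2$, and so $X^*X=R^2+o(\eps)$. As $R\ge r(y_*)>0$, it follows that $|X|=R+o(\eps)$. Put
$$
V_2=P\Phi+X|X|^{-1}R .
$$
Then $V_2^*GV_2=0$ and $V_2^*V_2=(I-R^2)+R^2=I$. Furthermore $G(V_2-V_1)=V_2-V_1=o(\eps)$, so \eqref{defect} holds for $V_2$ as well.

\textit{Step 5. Passing to real matrices.} Let $V=(\Gamma\oplus\dots\oplus\Gamma)V_2$ and $T=\ii Z$. Then $V$ is an isometry, $V^*GV=0$ and $T$ is nilpotent. By \eqref{gauge}, the norm $\|WV-GVT\|$ with $W=J\oplus\dots\oplus J$ obeys the bound \eqref{defect}. Regard all the complex spaces as real spaces of twice the dimension. Then $W$ and $G$ turn into $W\oplus W$ and $G\oplus G$, and $(V,T)$ turns into an admissible pair for the tuple $(\dd,\dd)$. Thus
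$$
\delta_{2n}(d)\le(L+3\eta+o(1))\,\frac\pi{2\log n-2}.
$$
By \eqref{sum} and Theorem \ref{one}, appending an entry close to $0$ shows that $\delta_{2n+1}(d)\le\delta_{2n}(d)$. As $\eta$ was arbitrary, $\limsup\delta_\kappa(d)\log\kappa\le\pi L/2$.
\end{proof}

\section{Final remarks}\label{S5}

In \cite{PW} the nonreal eigenvalues are recovered from the limits of the moments $e_1^*(H_N^{(d)}W_N)^ne_1$. These limits are $0$ for odd $n$ and the weighted Catalan numbers $\pi^{(d)}_{n/2}$ for even $n$. The next statement shows that an argument which is insensitive to perturbations of vanishing norm cannot be extended to arbitrary tuples $\dd$ of growing length.

\begin{proposition}\label{moments}
Let $d<0$ and let $k_N\to\infty$ be positive integers. There are nonrandom matrices $H_N$ as in \eqref{HN}, with $d=d_1\le d_j<0$ and at most $k_N$ negative entries, and random real symmetric matrices $E_N$ with $\|E_N\|\to0$ in probability, such that
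\begin{itemize}
\item[(i)] an eigenvalue of $H_NW_N$ converges in probability to $\ii|d|/\sqrt{1-d}$;
\item[(ii)] $e_1^*\big(H_N(W_N+E_N)\big)^ne_1$ converges in probability to $\pi^{(d)}_{n/2}$ for every even $n$ and to $0$ for every odd $n$;
\item[(iii)] the spectrum of $H_N(W_N+E_N)$ is real.
\end{itemize}
\end{proposition}

\begin{proof}
For each $\kappa$ choose a tuple $\dd$ of length $\kappa$ with least entry $d_1=d$ and $\delta(\dd)\le2\delta_\kappa(d)$. Let $\hat\sigma(z)=\int(t-z)^{-1}d\sigma(t)$. For fixed $\kappa$, by \eqref{WW} and \eqref{G},
$$
\frac{\det(W_N-zG)}{\det(W_N-z)}\to\prod_{j=1}^\kappa\Big(1+\frac{z\hat\sigma(z)}{\theta_j}\Big)
$$
in probability, locally uniformly in the upper half-plane. Since $\hat\sigma(\ii y_1)=\ii r_1$, the limit vanishes at $\ii y_1$, and Hurwitz's theorem gives an eigenvalue of $H_N^{(\dd)}W_N$ tending to $\ii y_1$. Next, $e_1^*(H_N^{(\dd)}W_N)^ne_1$ is a polynomial in the numbers $e_i^*W_N^le_j$ with $i,j\le\kappa$. Those with $i\ne j$ tend to zero, so the limit is the same as for $\kappa=1$, and is given by \cite[Theorem 5]{PW}.

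Now let $\kappa\le k_N$ grow with $N$ so slowly that these convergences persist and $\dist(H_N,W_N)\to0$ in probability. This is possible by Proposition \ref{limit} and Theorem \ref{many}. Take for $E_N$ a measurably chosen optimal perturbation. It does not affect the limits in (ii), because $\|H_N\|\le\max\{1,|d|\}$.
\end{proof}

Complex Hermitian perturbations lead to the same constants in Theorems \ref{one} and \ref{many}. Indeed, such a perturbation of $W_N$ is a real symmetric perturbation of $W_N\oplus W_N$, and the proof of Proposition \ref{limit} uses only \eqref{WW}. So the Hermitian distance lies asymptotically between $\delta(\dd,\dd)$ and $\delta(\dd)$.

Two questions are left open. We have computed $\delta(\dd)$ for equal entries and found its asymptotic infimum, but we have no closed formula for a general tuple. Also, in Theorem \ref{many} the limit $N\to\infty$ is taken first, and we do not know how fast $\kappa$ may grow with $N$ before the constant changes.

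\end{document}
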